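# The Price of Leaving Gaussian Processes: Worst-Case Complexity of Prediction with Infinite Step Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Der and Lee showed that infinite networks can converge to non-Gaussian processes, and asked whether Gaussian process regression extends to these limits. We prove worst-case lower bounds for step units with two inputs and arbitrary independent output weights. Assume the Exponential Time Hypothesis (ETH) for circuits. With Gaussian noise, prediction then has polynomial circuit complexity if and only if the limit is a Gaussian process plus a bounded number of hidden units. For stable limits of any index $\alpha<2$, with Gaussian or stable noise, prediction from $m$ observations is NP-hard, and under ETH it costs $2^{m/\operatorname{polylog} m}$. Der and Lee's example with weights $\pm2^{-j}$ lies in between: under ETH, its complexity on instances of size $L$ is $L^{\Theta(\log L)}$.

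## 1 Introduction

We study the random networks

$$f_n(x)=\sum_{j=1}^n v_{nj}h_j(x),\qquad x\in\mathbb R^2. \tag{1}$$

The $h_j$ are independent copies of the step unit $h(x)=\operatorname{sgn}(u_0+u\cdot x)$, with $(u_0,u)$ standard Gaussian. The output weights $v_{nj}$ are independent of each other and of the units. Neal [2] obtained Gaussian limits from i.i.d. weights of finite variance. Der and Lee [1] obtained stable limits from heavy-tailed weights, and a limit with uniform marginals from the weights $\pm2^{-j}$.

Der and Lee went on to propose regression with a stable prior and stable noise, noting that the predictive law is available in principle by Fourier inversion. That integral has as many dimensions as there are observations. Can it be replaced by something efficient, as in the Gaussian case? If not, is some other non-Gaussian limit tractable?

Later work has enlarged the family of limits [3, 4], and [3] lists inference with deep stable limits as an open problem. The closest work is that of Loría and Bhadra [5], who give a Markov chain sampler for the stable limit of (1). Its steps have polynomial cost in fixed dimension, which leaves the number of steps as the issue. We know of no earlier lower bound for these priors. Posterior sampling is hard when the reduction may design the prior [6] or the measurement matrix [7], but here it may only place labelled points in a square. Froese and Hertrich [8] proved that *training* a network of prescribed width is NP-hard in the plane. An infinite network has no width constraint, so hardness must come from comparing prior masses.

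Several of our devices are borrowed. Encoding a graph by a generic line arrangement comes from work on covering points by lines [9, 10]. Thin strips built from a few units appear in [8], and choices are encoded by slopes in [8, 11].

Section 2 describes all limits of (1) and proves an estimate common to them. Section 2.1 treats a class containing the stable limits. Section 2.2 treats arbitrary limits, proves the dichotomy, and determines the complexity of the $\pm2^{-j}$ example. Section 3 discusses the consequences for learning.

## 2 Prediction with Network Limits

We observe $y_i=f(x_i)+\epsilon_i$ for $i\le m$, where the $x_i\in[0,1]^2$ may repeat. The noise is i.i.d. with density proportional to $e^{-\varphi}$. We assume that $\varphi$ is even and $C^1$, that $\varphi(0)=0$, and that

$$\frac{ct}{1+t^2}\le\varphi'(t)\le Ct\qquad(t\ge0). \tag{2}$$

This covers Gaussian and all symmetric stable noise.[^1] The prior and the noise law are fixed, and constants may depend on them. The posterior has density $e^{-\Phi}/Z$ with respect to the prior, where

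$$\Phi(f)=\sum_i\varphi(y_i-f(x_i)),\qquad Z=\mathbb E\,e^{-\Phi(f)}.$$

An instance of **prediction** consists of rational data, a list of test inputs, a threshold $y_*$ and a margin $\gamma>0$. Let $x_*$ be uniform on the list. We are promised that one of the events

$$f(x_*)\ge y_*+\gamma,\qquad f(x_*)\le y_*-\gamma$$

has posterior probability at least $0.9$, and we must say which. The size $L$ is the bit length plus $\max_i|y_i|+|y_*|+1/\gamma$. To solve the problem, it suffices to compute one-point predictive distribution functions within $1/3$, or to sample from those laws within total variation $1/3$.

*Complexity* means Boolean circuit size. This avoids computability assumptions on the prior, and the lower bounds apply to randomized algorithms as well. By *ETH* we mean the circuit form of the hypothesis of [12]: for some $c>0$, satisfiability of 3-CNF formulas with $N$ clauses has no circuits of size $O(2^{cN})$.

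We first record the form of the limits, by an argument familiar from the theory of exchangeable increments [14].

**Lemma 1.** *Every limit of (1) in finite-dimensional distributions has a representation*

$$f=\sigma G+\sum_{j\ge1}v_jh_j. \tag{3}$$

*Here $\sigma\ge0$ is constant, $G$ is centered Gaussian with covariance $\mathbb E\,h(x)h(x')$, and $v_1\ge v_2\ge\dots\ge0$ is a random sequence. The objects $G$, $(v_j)$ and $(h_j)$ are independent, and $V=\sigma^2+\sum_j\min(v_j^2,1)$ satisfies $\mathbb Ee^V<\infty$.*

*Proof.* By symmetry of $h$, assume $v_{nj}\ge0$, and put $V_n=\sum_j\min(v_{nj}^2,1)$. Tightness of $f_n(0)$ gives $\prod_j\mathbb E\cos(tv_{nj})\ge1/2$ on a fixed interval $[0,t_0]$. Each factor is positive there by continuity, so $\sum_j\mathbb E(1-\cos tv_{nj})\le\log2$. Averaging over $t$ gives $\mathbb EV_n\le C$, and independence gives $\mathbb Ee^{V_n}\le e^{2C}$. By Lévy's inequality $\max_jv_{nj}$ is tight, and hence so is $\sum_jv_{nj}^2$.

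Sort the weights. Along a subsequence, the sorted weights and their sum of squares converge jointly in law to $(v_j)$ and $\sigma^2+\sum_jv_j^2$. Realize the convergence almost surely and condition on the weights. Separating a slowly growing number of leading terms and applying the Lindeberg–Feller theorem to the rest gives (3).

For $t\le1$, the sum $\sum_jv_{nj}^2\mathbf 1\{v_{nj}\le t\}$ has variance at most $Ct^2$. It tends to $\sigma^2$ as $n\to\infty$ and then $t\to0$, avoiding atoms. Thus $\sigma$ is constant. Fatou's lemma gives the moment bound. ∎

A limit is of **finite type** if $v_k=0$ almost surely for some $k$. It is of **Poisson type** if its positive weights form a Poisson process with nonzero intensity $\nu$.

Both reductions place their inputs near the crossings of the following arrangement.

**Lemma 2.** *Given $K\ge2$, one can construct in polynomial time a number $D$ with $K^{-O(1)}\le D\le1/100$, and $K$ lines with slopes in $[1/8,1/4]$ that differ by at least $D$. Their crossings, called sites, are distinct and have the following properties.*

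1. *Sites on one of the lines have abscissae at least $D$ apart. Every other site has vertical distance at least $D^2$ from that line. Distinct sites are at least $D^2$ apart.*
2. *If $\delta\le D^4$ and any line meets the discs of radius $\delta$ around three sites, then those sites lie on one line of the arrangement.*

*Proof.* Take $1/D$ to be a sufficiently large integer of order $K^5$. Use the lines $\ell_j:x_2=\beta_jx_1-\beta_j^2$, where the $\beta_j\in[1/8,1/4]$ are distinct multiples of $D$. The sites are

$$p_{jl}=(\beta_j+\beta_l,\ \beta_j\beta_l).$$

The height of $p_{rs}$ above $\ell_j$ is $(\beta_j-\beta_r)(\beta_j-\beta_s)$, and all coordinates are multiples of $D^2$. This proves property 1. It also shows that a collinear triple of sites either lies on some $\ell_j$ or involves six distinct indices.

Choose the slopes greedily to exclude the latter case. As $\beta_s$ varies, $p_{rs}$ moves along $\ell_r$, which meets the line through the other two sites at most once. Each step therefore excludes at most $K^5+K$ values. A non-collinear triple has determinant at least $D^3$ in absolute value, and moving its points by $\delta$ changes this by at most $10\delta$. This proves property 2. ∎

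We use three elementary facts about lines.

**(F1)** The slope and intercept of the line of $h$ have a positive continuous density, and its orientation is an independent fair sign. Prescribe an orientation, and vertical intervals of lengths $w_1,w_2$ at two abscissae in $[0,1]$. If the lines through these intervals have bounded slope and intercept, the prescription has probability at least $cw_1w_2$.

**(F2)** Two lines within $w$ of each other at abscissae in $[0,1]$ at least $D$ apart are within $3w/D$ throughout $[0,1]$.

**(F3)** The line of $h$ meets the $\delta$-disc of a given site with probability at most $\delta$, and those of two given sites with probability at most $2\delta^2/D^2$. Indeed, the first event is $|u_0+u\cdot p|\le\delta|u|$. Its probability given $u$ is at most $\sqrt{2/\pi}\,\delta|u|$, and $\mathbb E|u|=\sqrt{\pi/2}$. The second event also requires $|u\cdot(p-p')|\le2\delta|u|$, which has probability at most $2\delta/D^2$ and is independent of $|u|$.

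Suppose there are $q$ distinct training and test inputs, each within $\delta\le D^4$ of a site. The inputs near one site form a *cluster*. A *cut* $\tau$ is the restriction of a unit to the inputs, up to sign. There are at most $q^2$ cuts. Fix a sign for each, and let $\mu_\tau$ be its probability. On the inputs, (3) has the law of

$$f=\sum_\tau z_\tau\tau,\qquad z_\tau=\sigma\sqrt{\mu_\tau}\,G_\tau+\sum_{j:\,h_j=\pm\tau}\pm v_j,$$

where the $G_\tau$ are independent standard Gaussians.

A cut *splits* a cluster if it is not constant on it. Its *cost* is the number of clusters it splits, capped at two. Given $\varepsilon\in(0,1]$, call $\tau$ *active* if it has positive cost and $|z_\tau|>\varepsilon/q^2$. Let $\mathcal C$ be the total cost of the active cuts.

**Lemma 3.** *On each cluster, $f$ is within $\varepsilon$ of a constant plus $\sum z_\tau\tau$, summed over the active cuts that split the cluster. For every integer $r\ge1$, the prior satisfies*

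$$\Pr(\mathcal C\ge r)\le\left(\frac{Crq^6\,\delta}{\varepsilon^2D^2}\right)^r. \tag{4}$$

*Proof.* The first assertion holds because there are at most $q^2$ cuts. For the second, condition on the weights and on the cut induced by each unit, but not on the signs. The $z_\tau$ are then independent, and

$$\Pr(|z_\tau|>\varepsilon/q^2\mid\cdot)\le\frac{q^4}{\varepsilon^2}V_\tau,\qquad V_\tau=\sigma^2\mu_\tau+\sum_{j:\,h_j=\pm\tau}\min(v_j^2,1).$$

This is trivial if one of the weights in the sum exceeds one, and is Chebyshev's inequality otherwise.

A unit induces only one cut. Expanding the product therefore gives, for distinct $\tau_1,\dots,\tau_s$,

$$\mathbb E\prod_iV_{\tau_i}\le\mathbb EV^s\prod_i\mu_{\tau_i}\le Cs!\prod_i\mu_{\tau_i}.$$

If $\mathcal C\ge r$, some set of at most $r$ active cuts has cost at least $r$. There are at most $q^{2r}$ candidate sets, and (F3) gives $\prod_i\mu_{\tau_i}\le(2\delta/D^2)^r$ for each. A union bound finishes the proof. ∎

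Thus a unit pays a factor $\delta$ for each of the first two clusters it splits, and nothing for further collinear ones. Both reductions exploit this saving.

### 2.1 Hardness with stable and Poisson priors

Take $\sigma=0$ and $\nu(dv)\propto v^{-1-\alpha}dv$, with $0<\alpha<2$. Then (3) has characteristic functions $\exp(-c\,\mathbb E|\langle\mathbf t,\mathbf h\rangle|^\alpha)$. The stable limits of [1] are therefore of Poisson type.

Write $\iota(\Gamma)$ for the independence number of a graph. We use the quasi-linear PCP theorem, in the form obtained by taking the consistency graph [16] of its constraints.

**Theorem 1.** Dinur [15]. *There are $\theta>0$ and a polynomial-time map from 3-CNF formulas with $N$ clauses to pairs $(\Gamma_0,t)$ with the following properties. The graph $\Gamma_0$ has bounded degree and $n_0\le N(\log N)^{O(1)}$ vertices, and $t$ is an integer in $[\theta n_0,n_0]$. If the formula is satisfiable then $\iota(\Gamma_0)\ge t+\theta n_0$, and otherwise $\iota(\Gamma_0)\le t-\theta n_0$.*

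We need the answer to be visible at individual vertices.

**Lemma 4.** *For some $\lambda>0$, one can compute from the formula in polynomial time a graph $\Gamma$ of maximum degree three, with $n\le N(\log N)^{O(1)}$ vertices, and an independent set $T$ of at least $1000\lambda n$ markers. Every independent set of size at least $\iota(\Gamma)-\lambda n$ contains at most 1% of $T$ if the formula is satisfiable, and at least 99% otherwise.*

*Proof.* Put $\xi=\theta n_0/1000$. Add $t$ new vertices to $\Gamma_0$. Join them to the old ones by a bounded-degree bipartite graph in which any $\xi$ old and $\xi$ new vertices span an edge. Explicit expanders provide such a graph [17]. Call the result $\Gamma_1$, and let $S_1$ be independent with $|S_1|\ge\iota(\Gamma_1)-\xi$.

If the formula is satisfiable, $S_1$ has at least $\xi$ old vertices, so all but $\xi$ new vertices have a neighbor in $S_1$. Otherwise, $|S_1|\ge t-\xi$ forces $S_1$ to have at least $\xi$ new vertices. It then has fewer than $\xi$ old ones, and so at least $t-2\xi$ new ones.

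We reduce the degree by a variant of the standard path replacement (compare [18]). Let $d$ be the maximum degree of $\Gamma_1$. Replace each vertex by a path on $4d+1$ vertices, whose $2d+1$ odd-numbered vertices are its *ports*. Represent each edge twice, once between ports in the left halves and once between ports in the right halves, using no port twice. The markers are the middle ports of the new vertices.

An independent set has at most $2d+1$ vertices on a path, with equality only if it contains all the ports. Hence $\iota(\Gamma)=2d|\Gamma_1|+\iota(\Gamma_1)$. Let $S$ be independent with $|S|\ge\iota(\Gamma)-\xi$. The vertices whose ports all lie in $S$ form a set $S_1$ as above, and at most $\xi$ paths carry fewer than $2d$ vertices of $S$.

In the unsatisfiable case, $S$ contains at least $t-2\xi$ markers. In the satisfiable case, consider a new vertex with a neighbor in $S_1$. A port in each half of its path is missing from $S$. If its marker lies in $S$, the path carries at most $(d-1)+1+(d-1)$ vertices of $S$. So $S$ contains at most $2\xi$ markers. Finally $2\xi\le t/100$, and we choose $\lambda$ so that $\lambda n\le\xi$. ∎

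**Lemma 5.** *Let $f$ have the form (3) with Poisson weights, allowing $\nu=0$, and fix $\zeta>0$. For any $q\ge2$ inputs, $|f|\le\zeta$ at all of them with probability at least $q^{-Cq}$.*

*Proof.* In law $f=f'-f''$, where $f'$ and $f''$ are i.i.d. with parameters $\sigma^2/2$ and $\nu/2$. Condition on the weights and apply Chebyshev's inequality. The values of $f'$ then lie in a fixed cube of side $C\sqrt q$ with probability at least $1/4$. Cover this cube by $q^{O(q)}$ disjoint cubes of side $\zeta$. By Cauchy–Schwarz, $f'$ and $f''$ fall in the same small cube with probability at least $q^{-O(q)}$. ∎

**Proposition 1.** *For every limit of Poisson type and every noise satisfying (2), prediction is NP-hard. This holds with two fixed label values, a fixed margin, and coordinates of $O(\log m)$ bits. Under ETH, for some $C$, these instances have no circuits of size $2^{m/(\log m)^C}$.*

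*Proof.* **The data.** Take $\Gamma$ and $T$ from Lemma 4, assuming without loss that $n$ is large. Attach pendant edges until every original vertex has three edges, and call the resulting edge set $E$. Give each marker one further pendant *test edge*, not counted in $E$. Assign a line $\ell_v$ of Lemma 2 to every vertex, including the new leaves. Each edge then has a site.

Fix $a>0$ in the support of $\nu$, and let $\varepsilon=\min(a,1)/20$. Fix $\zeta\in(0,\varepsilon)$ so small that $24\varphi(5\zeta)/\varphi(\varepsilon)\le\lambda/2$, and a rational $b$ within $\zeta$ of $2a$. Put $\delta=n^{-A}$ and $w=\delta D/4$, where $A$ is a large constant integer.

At each site of $E$, place label $0$ at distance $w$ below and label $b$ at distance $w$ above. At each test site, place label $0$ at distance $\delta$ below and a test input at distance $\delta$ above. Repeat each observation $M$ times, where

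$$2\log(1/\delta)\le M\varphi(\varepsilon)\le3\log(1/\delta).$$

Then $q\le8n$ and $m=O(n\log n)$. The constants $C$ below do not depend on $A$.

**The evidence.** Put $r_0=|E|-\iota(\Gamma)$. We claim that

$$Z\ge n^{-Cn}\delta^{\,r_0+\lambda n/2}. \tag{5}$$

Let $S^*$ be a maximum independent set. Use $\ell_v$ as a *base line* for each $v\in S^*$. For each edge $uv\in E$ not touching $S^*$, use as a base line the line through its site with slope $\beta_u+D^2/2$. Every site of $E$ lies on exactly one base line. A site off a base line has vertical distance at least $D^3/2$ from it.

For each base line we ask for two units, bounding a strip.

- The first is positive above its line. It passes between the two points at each site of $E$ on the base line, and stays within $D^3/16$ of the base line on $[0,1]$. For $v\in S^*$ we require it to stay within $w/2$. By (F1), the probability is at least $\delta^2n^{-C}$ for a vertex and $\delta n^{-C}$ for a single edge.
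- The second is negative above its line, which runs between $D^3/8$ and $D^3/4$ above the base line. The probability is at least $n^{-C}$.

The total power of $\delta$ is $2|S^*|+|E|-3|S^*|=r_0$.

Require these units, at most $6n$ in number, to be exactly those with weights in $I=[a-\zeta,a+\zeta]$. Require also that their weights lie in one subinterval of length $\zeta/(3n)$. Since $0<\nu(I)<\infty$, these requirements cost a factor of at least $n^{-Cn}$. The rest of $f$ is independent of these units, and by Lemma 5 it is bounded by $\zeta$ on the inputs with probability at least $n^{-Cn}$.

On this event, each point labelled $b$ lies in one strip and each point labelled $0$ lies in none. All labels are matched within $5\zeta$, so $e^{-\Phi}\ge e^{-8nM\varphi(5\zeta)}\ge\delta^{\lambda n/2}$. This proves (5).

**The posterior.** Call a cluster *missed* if $f$ differs from one of its labels by more than $\varepsilon$. Let $Y$ count the missed clusters, so that $e^{-\Phi}\le\delta^{2Y}$. Summing (4) over the values of $Y$ gives

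$$\mathbb E\big[e^{-\Phi};\ \mathcal C+2Y\ge r_0+\lambda n\big]\le n^{Cn}\delta^{\,r_0+\lambda n}.$$

Compare this with (5). For large $A$, with posterior probability at least $1-e^{-n}$,

$$\mathcal C+2Y<r_0+\lambda n. \tag{6}$$

**Decoding.** Assume (6). Since $b>4\varepsilon$, each unmissed cluster of $E$ is split by an active cut. Assign the edge to one such cut, its *owner*. By Lemma 2, a cut owns at most three edges, and if it owns three they are the edges of one vertex. Let $S$ be the set of such vertices, and choose the assignment to maximize $|S|$. Each edge has at most one owner, so $S$ is independent.

Call an active cut *wasteful* if it owns fewer edges than its cost, and let $W$ count these cuts. Then $\mathcal C\ge|E|-Y-|S|+W$, so (6) gives

$$|S|>\iota(\Gamma)-\lambda n,\qquad W+Y<\lambda n.$$

Call a marker *clean* if none of its four clusters is missed or split by a wasteful cut. A cut splits at most four clusters, and no two markers share a cluster. Hence all but $4\lambda n\le0.004|T|$ markers are clean.

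An active cut that splits the test cluster of a clean marker $v$ is not wasteful. It therefore owns an edge, so has cost two, and so owns at least two edges. By Lemma 2, these are edges of $v$.

Suppose the formula is satisfiable. Let $T'$ consist of the markers $v$ for which some cut owns exactly two edges of $v$. Each such $v$ lies outside $S$ and has at most one neighbor in $S$. Adding $T'$ to $S$ and removing these neighbors gives an independent set that is no smaller and retains $S\cap T$. By Lemma 4, $S\cup T'$ contains at most 1% of the markers. At every other clean marker, no active cut splits the test cluster, and so $f(x_*)\le3\varepsilon$.

Suppose the formula is unsatisfiable. Then $S$ contains at least 99% of the markers. Let $v\in S$ be a clean marker, and let $\tau$ own its edges. By (F2), $\tau$ splits the test cluster of $v$, and by the observation above no other active cut does.

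Some edge of $v$ is also split by no active cut other than $\tau$. Otherwise two edges of $v$ are split by two further cuts, which are not wasteful. Each of these owns the other two edges of a neighbor of $v$. Handing them the two edges of $v$ would increase $|S|$.

Orient $\tau$ to be positive above its line. The edge just found gives $|2z_\tau-b|\le4\varepsilon$, and hence $f(x_*)\ge b-7\varepsilon$.

In each case the conclusion holds for more than 98% of the test inputs. Since $b\ge39\varepsilon$, prediction with $y_*=b/2$ and $\gamma=b/4$ decides satisfiability. The ETH bound follows from $m\le N(\log N)^{O(1)}$. ∎

*Remark:* The exponent is optimal up to logarithmic factors, given a sampler for the prior. For bounded labels, Lemma 5 gives $Z\ge m^{-O(m)}$. Accepting a prior draw with probability $e^{-\Phi}$ thus yields a posterior sample after $2^{O(m\log m)}$ draws in expectation.

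### 2.2 Hardness with general independent priors

The preceding proof needs arbitrarily many units of nearly equal weight, which the $\pm2^{-j}$ network does not have. We now use only $k$ units, and let each choose among many positions.

**Proposition 2.** *Fix a limit (3) and a noise satisfying (2). Suppose the integers $R\ge k\ge3$ satisfy*

$$\Pr\Big(v_k\ge1/R,\ \ \sigma^2+\sum_jv_j^2\le R^2\Big)\ge e^{-R}. \tag{7}$$

*Then, for large $N$, satisfiability with $N$ clauses reduces to prediction at one test input. Both the reducing circuit and the instance have size at most $(R\,2^{N/k})^{C}$, where $C$ does not depend on $k$, $R$ or $N$.*

*Proof.* Put $n=k(7^{\lceil N/(k-1)\rceil}+1)$ and $X=nR$. Then $X$ is large when $N$ is, and it suffices to obtain size $X^{O(1)}$. Set

$$\varepsilon=X^{-14},\qquad\eta=X^{-26},\qquad\delta=2^{-X^{15}}.$$

**An objective with nonnegative couplings.** Divide the clauses evenly into $k-1$ groups, as in the usual lower bound for cliques [19]. Introduce variables $s_1,\dots,s_k\in\{1,\dots,n\}$. For $j<k$, use values of $s_j$ in $\{2,\dots,n/k\}$ to name the satisfying assignments of the variables in group $j$. For $j<l<k$, define

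$$H_{jl}(s,t)=\begin{cases}0&\text{if $s$ and $t$ name consistent assignments},\\ \mathbf 1\{(j,l)=(1,2)\}&\text{if }s=t=1,\\ 2&\text{otherwise}.\end{cases}$$

Put $H_{jk}=0$ and

$$H(\mathbf s)=\sum_{j<l}H_{jl}(s_j,s_l)+2\Big(\sum_js_j-n\Big)^2.$$

If $s_j\le n/k$ for all $j<k$, the free variable $s_k$ can cancel the square. For a satisfiable formula, the minimum is therefore $0$ and every minimizer has $s_1>1$. Otherwise the minimum is $1$ and every minimizer has $s_1=1$.

For $1\le s<n$, let $\chi_{js}=1$ if $s_j\le s$, and $\chi_{js}=-1$ otherwise. Expand $H$ in these variables. The coefficient of $\chi_{js}\chi_{lt}$ is one quarter of the mixed second difference of $H_{jl}(s,t)+4st$. That difference lies in $[0,8]$, which is the purpose of the square. Hence

$$H(\mathbf s)=\text{const}+\sum_jU_j(s_j)+\sum_{j<l}\sum_{s,t}J^{st}_{jl}\chi_{js}\chi_{lt}, \tag{8}$$

with $0\le J^{st}_{jl}\le2$ and $0\le U_j\le Ckn^2$. Both sums are $O(X^2)$.

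**The inputs.** Take $4k$ lines from Lemma 2. Choose $k$ of them as main lines $\ell_1,\dots,\ell_k$, avoiding the $k$ smallest slopes. Give each main line three *private sites*, at its crossings with three of the remaining lines, using each remaining line once. One private site, the *pivot*, uses one of the $k$ smallest slopes. Another is called the *dial*. We use only the private sites and the crossings of main lines. The pivot is then the leftmost site on its line.

Let $\kappa=\delta D/(100n)$ and $w=\kappa D^2/100$. For $0\le s\le n$, let $\ell_{j,s}$ be the line through the pivot of $\ell_j$ with slope $\beta_j+s\kappa$. The inputs are as follows.

- Each site has two *anchors*, vertically above and below it. They are at distance $w$ for a pivot and $\delta$ otherwise.
- On the vertical through the dial of $\ell_j$, there is a pair of points at distance $w$ above and below each of $\ell_{j,1},\dots,\ell_{j,n}$.
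- Near each crossing of main lines are the *grid points* $x^{st}_{jl}=\ell_{j,s+1/2}\cap\ell_{l,t+1/2}$, for $1\le s,t<n$.
- The test input is the point of $\ell_{1,3/2}$ on the vertical through the first dial.

Each $\ell_{j,s}$ is within $\delta D/100$ of $\ell_j$ on $[0,1]$, and slopes with different $j$ differ by at least $D/2$. All inputs therefore lie within $\delta$ of their sites. Their number is $q=O(X^2)$, and they do not depend on the formula.

A line has *setting $s_j$* if it separates the pivot anchors of $\ell_j$ and also pair number $s_j$ on its dial. By (F2), it is within $3w/D<\kappa D/4$ of $\ell_{j,s_j}$. The grid points on $\ell_{j,s+1/2}$ lie at least $D/2$ to the right of the pivot, so their vertical distance from $\ell_{j,s_j}$ is at least $\kappa D/4$. The line thus induces the same cut as $\ell_{j,s_j}$. Oriented to be positive above the line, this cut equals $\chi_{js}$ at those grid points.

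**Reference values.** Let $g=\sigma G+\sum_{j>k}v_jh_j$. Given weights as in (7), each site $p$ has $\mathbb Eg(p)^2\le R^2$. By (F3), each $x$ in its cluster has $\mathbb E(g(x)-g(p))^2\le4\delta R^2$. There are at most $2k^2$ sites. With conditional probability at least $1/2$, we therefore have $|g(p)|\le3kR$ and $|g(x)-g(p)|\le\eta$ throughout.

Rounding $v_1,\dots,v_k$ and the values $g(p)$ to multiples of $\eta$ now leaves $X^{O(k^2)}$ outcomes. So there are multiples $a_j\in[1/(2R),2R]$ and $g_p=O(kR)$ of $\eta$ for which the event

$$\mathcal E=\big\{|v_j-a_j|\le\eta\text{ for }j\le k,\ \ |g-g_p|\le2\eta\text{ on each cluster }p\big\}$$

has probability at least $e^{-X^3}$. This event is independent of $h_1,\dots,h_k$. The numbers $a_j$ and $g_p$ do not depend on the formula. We wire them into the circuit, together with the values of $\varphi$ needed below, to polynomially many bits.

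Put $b_p=g_p+\sum_{j:\,p\notin\ell_j}\pm a_j$, with the plus sign when $p$ is above $\ell_j$. Call $(\tau_1,\dots,\tau_k)$ *admissible* if each $\tau_j$ is positive above its line, separates the anchors at every site of $\ell_j$, and splits no other cluster. The *ideal function* of such a tuple is, on the cluster of $p$,

$$F=b_p+\sum_{j:\,p\in\ell_j}a_j\tau_j.$$

**The labels.** The value of $F$ at an anchor is the same for all admissible tuples. Observe that value $X^{45}$ times. The remaining *coding observations* represent $X^5H$.

An observation of $b_p$ at $x^{st}_{jl}$ contributes to $\Phi(F)$ the amount

$$\varphi(a_j\tau_j+a_l\tau_l)=\text{const}+\tfrac12\big[\varphi(a_j+a_l)-\varphi(a_j-a_l)\big]\tau_j\tau_l.$$

By (2), the bracket is at least $c/R^2$. Choose the multiplicity, rounded to an integer, so that the total coefficient is $X^5J^{st}_{jl}$. This is possible because $J^{st}_{jl}\ge0$, and it takes $O(X^7)$ repetitions.

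The $2n$ paired points divide a dial into $2n+1$ gaps, of which $n$ are settings. Extend $U_j$ to the other gaps by the value $X^3$. An observation of $b_p\pm a_j$ at a dial point changes its contribution by $\pm\varphi(2a_j)$ as $\tau_j$ moves upward across the point. Since $\varphi(2a_j)\ge c/R^2$, we can realize the increments of $X^5U_j$, up to rounding, with $O(X^{10})$ repetitions per point.

There are $O(X^{12})$ coding observations, and the rounding errors total $O(qR^2)=O(X^4)$. Hence, for a constant $\Phi_0$ independent of the admissible tuple,

$$\Phi(F)=\Phi_0+X^5\Big(\sum_jU_j(\text{gap of }\tau_j)+\sum J^{st}_{jl}\,(\tau_j\tau_l)(x^{st}_{jl})\Big)+O(X^4). \tag{9}$$

Call a tuple *optimal* if its gaps are settings that minimize $H$. Fix one, with ideal function $F^*$, and let $\Phi^*=\Phi(F^*)=O(X^{14})$. If all gaps of a tuple are settings, the bracket in (9) is $H$ up to a constant, by (8). Otherwise the bracket is at least $X^3-O(X^2)$. Since $H$ is integer valued, every non-optimal admissible tuple has

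$$\Phi(F)\ge\Phi^*+X^5/2. \tag{10}$$

By (2), moving $F$ uniformly by at most $t\le1$ changes the coding part of $\Phi$ by $O(X^{13}t)$.

**The evidence.** Suppose that $\mathcal E$ holds and that $h_1,\dots,h_k$ are positive above their lines, with the settings of $F^*$. Then $|f-F^*|\le(k+2)\eta$ on the inputs. The anchors contribute $O(qX^{45}k^2\eta^2)=o(1)$, so $\Phi(f)\le\Phi^*+1$. By (F1),

$$Z\ge(cw^2)^k\,e^{-X^3-\Phi^*-1}\ge\delta^{2k}e^{-\Phi^*-2X^3}. \tag{11}$$

**The posterior.** If an anchor label is missed by more than $\varepsilon$, then $e^{-\Phi}\le e^{-cX^{17}}=o(Z)$. By (4), $\Pr(\mathcal C\ge2k+1)\le\delta^{2k+1}e^{X^3}=o(Z)$. Both events have vanishing posterior probability, so assume that neither occurs.

The anchor labels at a site differ by at least $1/R>4\varepsilon$. Each of the $3k$ private clusters is therefore split by an active cut. By Lemma 2, the cost of an active cut is at least $2/3$ of the number of private clusters it splits. Equality holds only if it splits the three private clusters of one main line. Thus $\mathcal C=2k$, and there are exactly $k$ active cuts $\tau_1,\dots,\tau_k$, one for each main line. By Lemma 2 again, $\tau_j$ splits no cluster off $\ell_j$.

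Orient each $\tau_j$ to be positive above its line. Lemma 3 at the pivot gives $|z_{\tau_j}-a_j|\le2\varepsilon$. To match the difference of anchor labels at any other site of $\ell_j$, the cut $\tau_j$ must then separate the anchors there. So the tuple is admissible. The upper anchor shows that the constant in Lemma 3 is within $6\varepsilon$ of $b_p$. Consequently $|f-F|\le11\varepsilon$ on all inputs, and $\Phi(f)\ge\Phi(F)-1$.

By (4) and (10), non-optimal tuples contribute to $Z$ at most

$$\Pr(\mathcal C\ge2k)\,e^{1-\Phi^*-X^5/2}\le\delta^{2k}e^{X^3+1-\Phi^*-X^5/2},$$

which is $o(Z)$ by (11). With posterior probability $1-o(1)$, the tuple is thus optimal.

Let $p$ be the first dial. Then $f(x_*)$ is within $11\varepsilon$ of $b_p-a_1$ if the formula is satisfiable, and of $b_p+a_1$ otherwise. Take $y_*=b_p$ and $\gamma=1/(4R)$. All labels, multiplicities and bit lengths are at most $X^{O(1)}$. ∎

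This gives the classification.

**Proposition 3.** *Assume ETH, and let $f$ be any limit of (1). With Gaussian noise, prediction has polynomial complexity if and only if $f$ is of finite type. The "only if" part holds for every noise satisfying (2).*

*Proof.* If $f$ is not of finite type, then for every $k$ some $R$ satisfies (7). Circuits of size $L^A$ for prediction would give circuits of size $O_k(2^{C'AN/k})$ for satisfiability. A large fixed $k$ contradicts ETH.

For the converse, note that the signed cuts are the cells of an arrangement of $q$ great circles with rational normals. They can be listed in polynomial time. Their probabilities are normalized spherical areas of size at least $2^{-L^{O(1)}}$, and can be computed to relative accuracy $L^{-O(1)}$ from the angle-sum formula.

Suppose there are at most $k$ units, and enumerate the at most $(2q^2)^k$ tuples of signed cuts. Given a tuple, the non-Gaussian part of $f$ at each input is one of the $2^k$ sums $\sum_{j\le k}\pm v_j$. Given these sums, the likelihood and the predictive law are those of Gaussian process regression. The covariance of the observations has eigenvalues in $[c,CL]$.

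Omitting the common normalizing factor, the evidence is at least $e^{-CL^3}$, since the sums are bounded by a constant with probability $1/2$. A sum exceeding $L^3$ in absolute value at a training input gives likelihood at most $e^{-cL^5}$, which is negligible. In all other cases the posterior mean of $\sigma G(x_*)$ is $O(L^4)$.

We may therefore clip the sums to $[-L^5,L^5]$ and round them to multiples of $L^{-7}$. The non-negligible likelihoods change by factors $1+o(1)$. The predictive mean either moves by $o(\gamma)$ or stays far on the same side of $y_*$. The joint law of the rounded sums is a table with polynomially many entries, which we wire in to accuracy $e^{-L^4}$. Summing over this table and the tuples decides the instance. ∎

#### 2.2.1 Example: weights from the binary expansion

Der and Lee's non-stable example is $f=\sum_j2^{-j}h_j$, once the random signs are absorbed into the units. It belongs to a family whose complexity can be determined exactly, up to the constant in the exponent.

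**Corollary 1.** *Fix $\rho>0$ and a noise satisfying (2), and let $f=\sum_j2^{-j^{1/\rho}}h_j$. Prediction has circuits of size $\exp(C(\log L)^{1+\rho})$. Under ETH, for some $c>0$, it has none of size $\exp(c(\log L)^{1+\rho})$. In this sense the weights $\pm2^{-j}$ give complexity $L^{\Theta(\log L)}$.*

*Proof.* Keeping $k=O((\log L)^\rho)$ units changes $f$ uniformly by at most $L^{-3}$. This is smaller than the margin, and by (2) it changes $\Phi$ by $O(1/L)$. Summing over the $(2q^2)^k$ tuples of signed cuts, with $\varphi$ tabulated, gives the upper bound.

For the lower bound, take $k=\lceil N^{\rho/(1+\rho)}\rceil$ and $R=\lceil2^{k^{1/\rho}}\rceil$, which satisfy the hypotheses of Proposition 2 for large $N$. The resulting instances have $\log L=O(N^{1/(1+\rho)})$. Circuits of size $\exp(c(\log L)^{1+\rho})$ would decide satisfiability in size $2^{O(cN)}$, contradicting ETH for small $c$. ∎

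## 3 Learning with Non-Gaussian Limits

For stable priors, the exponential cost of the Fourier inversion suggested in [1] is unavoidable under ETH, up to logarithmic factors in the exponent. Proposition 1 also constrains Markov chain methods such as that of [5], with hyperparameters held fixed. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no such method comes within total variation $1/3$ of the predictive law in polynomial time on all planar data sets. This holds for every fixed $\alpha<2$, however close to the Gaussian value.

The lower bounds extend to higher input dimension by padding with zeros. They do not cover one-dimensional inputs or smooth units. They concern worst-case data with repeated inputs, and say nothing about data drawn from the prior. Proposition 2 also uses exponentially close inputs, whereas those of Proposition 1 are polynomially separated.

Within this scope, infinite variance is not the source of the difficulty. A Poisson number of units of weight one already makes prediction NP-hard, and under ETH the bounded process $\sum_j2^{-j}h_j$ already needs superpolynomial circuits. What matters is whether the number of units that remain individually visible in the limit is bounded.

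## Footnotes

[^1]: A symmetric stable density is a smooth scale mixture of Gaussians, so $\varphi'(t)/t$ is positive and continuous, including at zero. For $\alpha<2$, its tail expansion [13] gives $t\varphi'(t)\to1+\alpha$.
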